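# State Estimation Over Wireless Channels: A Short Proof of the $1/M$ Scaling Law for Scalar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Dey and Evans showed that when $M$ sensors amplify and forward measurements of a scalar linear Gaussian system over known static channels, the steady state prediction error covariance approaches the process noise variance at rate $1/M$. The law assumes sensor and channel parameters that are bounded above and away from zero. It holds for coherent multi-access transmission, even with bounded total power, and for orthogonal transmission with fixed power per sensor. We give a short proof that does not solve the Riccati equation. One elementary inequality, of a classical type, gives the rate, its optimality, and the exact constants for identical sensors. One identity settles the remaining case of orthogonal transmission with bounded total power.

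**Index Terms:** Amplify and forward, Kalman filtering, Riccati equation, scaling laws, sensor networks

## I. Introduction

In a wireless sensor network, many devices with little energy report noisy measurements to a fusion center. A basic design question is how quickly the estimate improves as devices are added.

Analog amplify and forward transmission is well suited to this setting. For i.i.d. Gaussian sources, its asymptotic optimality was established in [1]. Power allocation was treated in [2] for multi-access channels and in [3] for orthogonal channels, and scaling laws under fading appear in [4].

Leong, Dey and Evans [5] studied the problem for a dynamical source tracked by a Kalman filter. Their main result is the $1/M$ scaling law, comprising their Lemmas 3–5, equations (11)–(14), and a converse. Their proof solves the Riccati equation and differentiates the solution to establish monotonicity. It then expands the square root of a quartic in $M$ for one symmetric network, and treats the other cases by similar expansions and by comparison. We know of no other proof of this law. The later work [6] simplifies the multi-access power allocation results of [5], which are a separate matter.

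Our proof uses standard tools. Lemma 1 below is a scalar form of well known Riccati bounds [7], [8], and a matrix form of its upper bound appears for instance in [9, eq. (18)]. Subtracting two Riccati equations, as in Lemma 2, is also a familiar device. The converse uses the comparison with ideal channels from [1], [5]; see [10] for related lower bounds. What we add is the observation that these tools give the whole law, including its constants and remainders, with almost no calculation. Both lemmas are proved here.

*Summary of Contributions:*

- We derive every case of convergence to the process noise variance from one inequality. This needs no closed form solution, no series expansion, and no monotonicity result for the steady state.
- We treat both access schemes and all four amplification rules of [5] together, with bounds valid for every $M$.
- For orthogonal access with bounded total power, we recover the error floor and its expansion for identical sensors. We also sharpen the non-convergence example of [5] to a necessary and sufficient condition.

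Section II sets up the model and states the two lemmas. Section III states the scaling law, and Section IV notes two extensions. Proofs are collected in the Appendix.

## II. Models and Preliminaries

The state and the measurement of sensor $i$ at time $k$ are
$$x_{k+1}=ax_k+w_k,\qquad y_{i,k}=c_ix_k+v_{i,k},\qquad i=1,\dots,M.$$
The variables $x_0$, $w_k$, $v_{i,k}$ and the receiver noises below are independent zero-mean Gaussians. Their variances, all positive, are $P_0$, $q\equiv\sigma_w^2$, $\sigma_i^2$ and $\sigma_n^2$ respectively. We assume $a\neq0$, since for $a=0$ the prediction error covariance is exactly $q$. Stability is needed only where transmit powers are mentioned.

The channels are static and known, and the transmitters cancel their phases. Sensor $i$ therefore has a real channel gain $h_i>0$ and a real amplification factor $\alpha_i$. As in [5], the sequences $|c_i|$, $\sigma_i^2$ and $h_i$ are bounded above and away from zero.

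### A. Multi-access scheme

The received signal is $z_k=\sum_i\alpha_ih_iy_{i,k}+n_k$. After division by $\sum_i\alpha_ih_ic_i$, which is nonzero for the rules below, this is $x_k$ plus independent Gaussian noise of variance
$$N=\frac{\sum_i\alpha_i^2h_i^2\sigma_i^2+\sigma_n^2}{\left(\sum_i\alpha_ih_ic_i\right)^2}.\tag{1}$$

### B. Orthogonal access scheme

The received signals are $z_{i,k}=\alpha_ih_iy_{i,k}+n_{i,k}$. They are independent given $x_k$, so their precisions (inverse noise variances) add. Together they are equivalent to one observation of $x_k$ in noise of variance $N$, where
$$\frac1N=\sum_i\frac{\alpha_i^2h_i^2c_i^2}{\alpha_i^2h_i^2\sigma_i^2+\sigma_n^2}.\tag{2}$$
In both schemes, $1/N$ is the signal-to-noise ratio used in [5].

### C. Transmit powers

We consider amplification factors
$$\alpha_i=\epsilon\,g_i\operatorname{sgn}(c_i),\tag{3}$$
where $\epsilon=1$ (*unscaled*) or $\epsilon=1/\sqrt M$ (*scaled*). The weights $g_i>0$ do not depend on $M$, and are bounded above and away from zero.

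The two basic rules of [5] have $g_i=1$. For its two equal power rules, let $|a|<1$. The stationary transmit power of sensor $i$ is then $\alpha_i^2\kappa_i$, where $\kappa_i=c_i^2q/(1-a^2)+\sigma_i^2$. For fixed $\gamma>0$, the weights $g_i=\sqrt{\gamma/\kappa_i}$ are admissible, and they give each sensor power $\gamma$ when unscaled and $\gamma/M$ when scaled.

The signs in (3) are those chosen in the proof of [5, Lemma 4]. They prevent cancellation in the denominator of (1). A common change of sign has no effect on $N$.

### D. Steady state error covariance

Let $P_k$ be the conditional variance of $x_k$ given the signals received before time $k$. The next observation raises the precision from $1/P_k$ to $1/P_k+1/N$. Both schemes therefore obey the Kalman filter recursion [11]
$$P_{k+1}=q+\frac{a^2}{1/P_k+1/N}.\tag{4}$$

**Lemma 1.** For every $N>0$, the sequence $P_k$ converges to a fixed point $P_\infty$ of (4). For $2\le k\le\infty$,
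$$a^2\left(N-\frac{N^2}{q}\right)\le\frac{a^2}{1/q+1/N}\le P_k-q\le a^2N.\tag{5}$$

*Proof:* Given in Appendix A.

The next lemma is needed only for scaled orthogonal access. It also contains the monotonicity statements [5, Lemmas 1 and 2].

**Lemma 2.** Let $P$ and $P_*$ be positive fixed points of (4) for noise variances $N>0$ and $N_*>0$ respectively. Then
$$P-P_*=(N-N_*)\,\frac{q+(a^2-1)P}{P+qN_*/P_*},\tag{6}$$
and the fraction lies in $(0,a^2)$. In particular, $P_\infty$ does not depend on $P_0$, and is a strictly increasing Lipschitz function of $N$.

*Proof:* Given in Appendix B.

## III. Asymptotic Behaviour

By Lemma 1, $P_\infty=q+a^2N+O(N^2)$. It remains to see how $N$ depends on $M$.

### A. General parameters

Put $\rho_i=g_ih_i|c_i|$ and $\tau_i=g_i^2h_i^2\sigma_i^2$. Fix positive constants such that $\rho_{\min}\le\rho_i\le\rho_{\max}$ and $\tau_{\min}\le\tau_i\le\tau_{\max}$ for all $i$. Under (3), equations (1) and (2) become
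$$N=\frac{\sum_i(\tau_i+\nu)}{\left(\sum_i\rho_i\right)^2}\qquad\text{and}\qquad\frac1N=\sum_i\frac{\rho_i^2}{\tau_i+\nu}\tag{7}$$
respectively, with $\nu$ given by the following table.

| | Unscaled | Scaled |
|---|---|---|
| Multi-access | $\sigma_n^2/M$ | $\sigma_n^2$ |
| Orthogonal | $\sigma_n^2$ | $M\sigma_n^2$ |

Bounding each term in (7) gives the same estimate for both schemes:
$$L\equiv\frac{\tau_{\min}+\nu}{M\rho_{\max}^2}\ \le\ N\ \le\ \frac{\tau_{\max}+\nu}{M\rho_{\min}^2}\equiv U.\tag{8}$$

### B. The scaling law

Call the network *symmetric* if $c_i=c$, $\sigma_i^2=\sigma_v^2$, $h_i=h$ and $g_i=1$ for all $i$.

**Theorem 3.** Under the assumptions of Section II, the following statements hold, with asymptotics taken as $M\to\infty$.

1) *Symmetric networks.* For unscaled multi-access,
$$P_\infty=q+\frac{a^2\sigma_v^2}{c^2M}+O(M^{-2}).\tag{9}$$
For scaled multi-access and for unscaled orthogonal access,
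$$P_\infty=q+\frac{a^2(\sigma_v^2+\sigma_n^2/h^2)}{c^2M}+O(M^{-2}).\tag{10}$$

2) *General networks.* In the same three cases, $P_\infty-q=\Theta(1/M)$ for any weights in (3), including the equal power weights. More precisely, for every $M$,
$$a^2\left(L-\frac{L^2}{q}\right)\le\frac{a^2}{1/q+1/L}\le P_\infty-q\le a^2U.\tag{11}$$

3) *Scaled orthogonal access.* Here $P_\infty-q$ is bounded away from zero. In a symmetric network,
$$P_\infty=P_*+\frac{q+(a^2-1)P_*}{\Delta}\,\frac{\sigma_v^2}{c^2M}+O(M^{-2}),\tag{12}$$
where
$$N_*=\frac{\sigma_n^2}{h^2c^2},\qquad \Delta=\sqrt{\big(q+(a^2-1)N_*\big)^2+4qN_*},\qquad P_*=\frac{q+(a^2-1)N_*+\Delta}{2}.$$
In a general network, $P_\infty$ has a limit if and only if $m_M\equiv\frac1M\sum_{i\le M}\rho_i^2$ has one. This can fail both for $g_i=1$ and for the equal power weights.

4) *Converse.* Let $k\ge1$. Consider any predictor of $x_{k+1}$ that is a function of $\{y_{i,j}:i\le M,\ j\le k\}$ and of randomness independent of the states and measurements. This includes every causal coded or uncoded scheme. Its mean squared error is at least
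$$q+\frac{a^2}{1/q+\sum_ic_i^2/\sigma_i^2}=q+\Theta(1/M).\tag{13}$$

*Proof:* Given in Appendix C.

### C. Remarks

1) Part 1 is [5, eqs. (11)–(13)]. Parts 2 and 3 contain [5, Lemmas 4 and 5], whose non-convergence statements mean that a limit need not exist. Inequality (11) also gives the two-sided bounds in the appendix of [5]. Part 4 is the first remark of [5, Sec. III-E]. To match (12) with [5, eq. (14)], substitute for $P_*$:
$$\frac{q+(a^2-1)P_*}{\Delta}=\frac{a^2-1}{2}+\frac{(a^2+1)q+(a^2-1)^2N_*}{2\Delta}.$$

2) The bounds on $P_{k+1}$ in (5) have a direct meaning. The upper bound is attained by an unbiased predictor that uses only the signals received at time $k$. The sharper lower bound is attained by the optimal predictor that is also told $x_{k-1}$. They differ by $O(N^2)$, so the memory of the filter does not affect the $1/M$ term in (9) or (10).

3) The bounds are already close for moderate $M$. Fig. 1 of [5] uses scaled multi-access with $a=h=0.8$, $q=1.5$ and $c=\sigma_v^2=\sigma_n^2=1$. At $M=20$, (5) gives $0.0755\le P_\infty-q\le0.0820$, and the true value is about $0.0758$.

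## IV. Extension to Fading Channels and Vector States

### A. Fading channels

The proof of (5) uses a single step of the recursion. If the channel gains are known but vary with time, it bounds $P_{k+1}$ in terms of the current noise variance $N_k$. Hence, if the gains stay within fixed positive bounds, (11) holds for every $P_k$ with $k\ge2$, even when there is no steady state.

### B. Vector states

Consider a system with transition matrix $\mathbf A$, process noise covariance $\mathbf Q\succ0$, observation matrix $\bar{\mathbf C}$ and observation noise covariance $\bar{\mathbf R}\succ0$. Suppose that $\bar{\mathbf C}$ has full column rank, and put $\mathbf N=(\bar{\mathbf C}^T\bar{\mathbf R}^{-1}\bar{\mathbf C})^{-1}$. By the matrix inversion lemma, the Kalman recursion reads
$$\mathbf P_{k+1}=\mathbf Q+\mathbf A\left[\mathbf N-\mathbf N(\mathbf P_k+\mathbf N)^{-1}\mathbf N\right]\mathbf A^T.$$
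For $k\ge1$ we have $\mathbf P_k\succeq\mathbf Q$, and so
$$0\preceq\mathbf Q+\mathbf A\mathbf N\mathbf A^T-\mathbf P_{k+1}\preceq\mathbf A\mathbf N\mathbf Q^{-1}\mathbf N\mathbf A^T.$$
Thus $\mathbf P_{k+1}=\mathbf Q+\mathbf A\mathbf N\mathbf A^T+O(M^{-2})$ whenever $\|\mathbf N\|=O(1/M)$. The lack of a closed form solution, noted as an obstacle in [5, Sec. VI], causes no difficulty in this case. The argument does not cover rank deficient $\bar{\mathbf C}$.

## V. Conclusion

For scalar systems with parameters bounded above and away from zero, the $1/M$ law follows from inserting $0<1/P_k\le1/q$ into the Kalman recursion. The access scheme and the scaling enter the resulting bounds only through $\nu$. Scaled orthogonal access is exceptional because it is the one case in which $\nu$ grows with $M$.

## Appendix

### A. Proof of Lemma 1

By (4), $P_k\ge q$ for $k\ge1$. Inserting $0<1/P_k\le1/q$ into (4) gives the last two inequalities of (5) for finite $k\ge2$. The first holds because
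$$\frac{1}{1/q+1/N}=N-\frac{N^2}{q+N}.$$
The right side of (4) is increasing in $P_k$, so the sequence $P_k$ is monotone. Being bounded, it converges. By continuity, its limit is a fixed point and satisfies (5). ∎

### B. Proof of Lemma 2

Clearing denominators in the fixed point equation shows that $P$ is a root of
$$F_N(t)=t^2-qt-N\big(q+(a^2-1)t\big).$$
Likewise $P_*$ is a root of $F_{N_*}$. The roots of $F_{N_*}$ have product $-qN_*$, so its other root is $-qN_*/P_*$. Therefore
$$(P-P_*)(P+qN_*/P_*)=F_{N_*}(P)-F_N(P)=(N-N_*)\big(q+(a^2-1)P\big),$$
which is (6). Since $P-q=a^2PN/(P+N)$, the numerator in (6) equals $a^2P^2/(P+N)$, which lies in $(0,a^2P)$. The denominator exceeds $P$, so the fraction lies in $(0,a^2)$. ∎

### C. Proof of Theorem 3

*Part 1.* In a symmetric network, both formulas in (7) give
$$N=\frac{\sigma_v^2+\nu/h^2}{c^2M}.\tag{14}$$
By (5), $P_\infty=q+a^2N+O(N^2)$. Taking $\nu=\sigma_n^2/M$ gives (9), and taking $\nu=\sigma_n^2$ gives (10).

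*Part 2.* Insert (8) into the last two inequalities of (5), and apply the first with $L$ in place of $N$. This gives (11). In these three cases $0<\nu\le\sigma_n^2$, so $L$ and $U$ are both $\Theta(1/M)$.

*Part 3.* Now $\nu=M\sigma_n^2$, so (8) confines $N$ to the fixed interval
$$I=\left[\frac{\sigma_n^2}{\rho_{\max}^2},\ \frac{\tau_{\max}+\sigma_n^2}{\rho_{\min}^2}\right].$$
By (5), $P_\infty-q$ is bounded away from zero.

In a symmetric network, (14) gives $N-N_*=\sigma_v^2/(c^2M)$. The number $P_*$ in the theorem is the positive root of $F_{N_*}$, and $\Delta=P_*+qN_*/P_*$ is the distance between the two roots. Lemma 2 gives $P_\infty-P_*=O(1/M)$. The fraction in (6), at $P=P_\infty$, is therefore $\big(q+(a^2-1)P_*\big)/\Delta+O(1/M)$. This proves (12).

In a general network,
$$\frac1N=\frac1M\sum_i\frac{\rho_i^2}{\sigma_n^2+\tau_i/M}=\frac{m_M}{\sigma_n^2}+O(1/M).$$
By Lemma 2, the map $N\mapsto P_\infty$ is continuous and strictly increasing on the compact interval $I\subset(0,\infty)$. Hence $P_\infty$ converges if and only if $N$ does, and $N$ converges if and only if $m_M$ does.

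For an example without a limit, take $c_i$ and $\sigma_i^2$ constant, so that $g_i$ is constant under either choice of weights. Set $h_1=1$. For $j\ge0$ and $2^j<i\le2^{j+1}$, set $h_i=1$ if $j$ is even and $h_i=2$ if $j$ is odd. The quantity $2m_{2M}-m_M$ is the mean of $\rho_i^2$ over $M<i\le2M$. Along $M=2^j$ it alternates between two distinct values, so $m_M$ cannot converge.

*Part 4.* No such predictor has smaller mean squared error than the conditional mean of $x_{k+1}$ given all the measurements up to time $k$. The error covariance of this conditional mean obeys (4) with $1/N=\sum_ic_i^2/\sigma_i^2=\Theta(M)$. The sharper lower bound in (5) then gives (13). ∎

## References

[1] M. Gastpar and M. Vetterli, "Source-channel communication in sensor networks," in *Proc. IPSN*, Lecture Notes in Computer Science, vol. 2634, 2003, pp. 162–177.

[2] J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. J. Goldsmith, "Linear coherent decentralized estimation," *IEEE Trans. Signal Process.*, vol. 56, no. 2, pp. 757–770, 2008.

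[3] S. Cui, J.-J. Xiao, A. J. Goldsmith, Z.-Q. Luo, and H. V. Poor, "Estimation diversity and energy efficiency in distributed sensing," *IEEE Trans. Signal Process.*, vol. 55, no. 9, pp. 4683–4695, 2007.

[4] A. S. Leong and S. Dey, "On scaling laws of diversity schemes in decentralized estimation," arXiv:1002.4473, 2010.

[5] A. S. Leong, S. Dey, and J. S. Evans, "State estimation over wireless channels using multiple sensors: Asymptotic behaviour and optimal power allocation," arXiv:0803.3850, 2008. Numbered references are to this version. Journal version: "Asymptotics and power allocation for state estimation over fading channels," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 47, no. 1, pp. 611–633, 2011.

[6] F. Jiang, J. Chen, and A. L. Swindlehurst, "Optimal power allocation for parameter tracking in a distributed amplify-and-forward sensor network," arXiv:1309.3591, 2013.

[7] N. Komaroff, "Iterative matrix bounds and computational solutions to the discrete algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 39, no. 8, pp. 1676–1678, 1994.

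[8] W. H. Kwon, Y. S. Moon, and S. C. Ahn, "Bounds in algebraic Riccati and Lyapunov equations: A survey and some new results," *Int. J. Control*, vol. 64, no. 3, pp. 377–389, 1996.

[9] P. Del Moral, B. Nasri, and B. Rémillard, "Fluctuations and long-time stability of multivariate ensemble Kalman filters," arXiv:2601.17392, 2026.

[10] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Sensor placement for optimal Kalman filtering: Fundamental limits, submodularity, and algorithms," arXiv:1509.08146, 2015.

[11] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.
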